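# A Lower Bound on the Size of Convex Envelopes of Bilinear Functions with ±1 Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilinear function on a unit cube with coefficients ±1 on all edges of a complete or a complete bipartite graph. Let $t$ be the largest factor by which term-by-term linearization overstates the gap between its concave and convex envelopes. We prove that, once $t$ exceeds an absolute constant, every linear or semidefinite formulation of the convex envelope has size at least $\exp(ct^2)$. This holds even if the formulation is designed for this one function and is allowed an additive error $ct^3$. Consequently, for almost all such functions on the complete graph with $n$ vertices, approximating the envelope within a small constant fraction of the largest gap requires size $2^{\Theta(n)}$.

**Key words:** Convex envelope, standard linearization, bilinear programming, extended formulation, semidefinite programming.

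## Introduction

Global optimization methods rely on convex underestimators that are both tight and short. Rikun [15] showed that the convex envelope of a multilinear function on a product of polytopes is determined by the values at the vertices. He also gave an example whose envelope is more accurate than the standard linearization and has fewer pieces. One would like to know for which functions a poor standard linearization can be replaced by a compact description of the envelope.

We study this question on the unit cube for the functions

$$f(x)=\sum_{1\le i<j\le n}\pm\, x_ix_j \qquad\text{and}\qquad f(x,y)=\sum_{i=1}^{m}\sum_{j=1}^{n}\pm\, x_iy_j , \tag{1}$$

with arbitrary signs. We call them *sign functions* of the first and of the second kind. Let $g=\operatorname{cav}f-\operatorname{conv}f$ be the gap between the concave and convex envelopes. The standard linearization replaces each product by its own envelopes. Its gap is

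$$g^s(x)=\sum\min\{x_i,\,x_j,\,1-x_i,\,1-x_j\},$$

where the sum runs over the pairs of variables multiplied in $f$. Its quality is measured by

$$t(f)=\sup\{g^s(x)/g(x)\mid g(x)>0\}. \tag{2}$$

This ratio was studied by Luedtke, Namazifar and Linderoth [12]. Boland et al. [3] proved that it is $O(\sqrt n)$ for bilinear functions of $n$ variables, and that random signs attain this order. In Rikun's example all signs are positive and the ratio is at most 2, although the two lower envelopes differ considerably.

Our main result is that a large ratio always forces a large envelope. There is an absolute constant $c>0$ such that, for every sign function with $t=t(f)$ sufficiently large,

$$\operatorname{conv}f-ct^3\le\psi\le f\quad\Longrightarrow\quad \operatorname{size}(\psi)\ge\exp(ct^2). \tag{3}$$

Here size is the order of the smallest linear matrix inequality describing the epigraph of the convex function $\psi$. Auxiliary variables and arbitrary real coefficients are allowed, and no complexity assumption is made. In particular, a sign function of $n$ variables can have an envelope of polynomial size only if the standard gap is already within a factor $O(\sqrt{\log n})$ of the true gap at every point.

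Lower bounds on formulations are known for the correlation polytope, which describes all bilinear functions at once [6, 11], and for specially constructed polytopes [7]. Exponential semidefinite bounds have recently been obtained for matchings [13], for constraint satisfaction problems [9], and by means of bounded independence [17]. Penalty terms turn bounds of this type into bounds for suitably constructed functions. The closest average-case result known to us is that of Braun, Fiorini and Pokutta [4] on linear formulations of stable set polytopes of random graphs. In (3) the function is given, and we may only fix variables and add linear terms. We know of no earlier bound of the form (3), and of no earlier exponential bound for the envelope of a typical bilinear function.

The paper has three parts:

1. A necessary condition for a small semidefinite formulation, in terms of sets with small pairwise intersections.
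2. A central limit theorem for a matrix of signs, which holds for all bounded combinations of sampled rows at once.
3. The proof of (3), which uses the second part to find such sets in the landscape of $f$.

## 1. A Necessary Condition for a Small Semidefinite Formulation

DEFINITION 1.1. A convex set has *size at most $r$* if it is an affine image of the solution set of a linear matrix inequality of order $r$ and any number of linear equations. The size of a convex function is that of its epigraph. A matrix $(m_{ij})$ has a *factorization of order $r$* if $m_{ij}=\operatorname{tr}(P_iB_j)$ for positive semidefinite matrices $P_i,B_j$ of order $r$.

A linear formulation with $r$ inequalities has size at most $r$. Affine images and affine sections do not increase size. We use the following standard consequence of semidefinite duality [6, 8].

> **(F)** Let a set have size at most $r$. If the affine functions $\ell_i$ are nonnegative on it and the points $z_j$ belong to it, then $(\ell_i(z_j))$ has a factorization of order $r+1$.

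In this section $\|\cdot\|$ is the Frobenius norm and $0<p<1$. The random set $I\subset[N]=\{1,\dots,N\}$ contains each element independently with probability $p$. For a scalar or matrix function $P(I)$, put $P[J]=\mathbb E\,P(I\cup J)$.

LEMMA 1.1. *Let $P(I)$ be positive semidefinite for every $I$. There is a positive semidefinite block matrix $G=(G_{S,T})_{S,T\subset[N]}$ such that*

$$P[J]=\sum_{S,T\subset J}G_{S,T}\quad\text{for all }J,\qquad \sum_{S,T}(p/4)^{|S|+|T|}\|G_{S,T}\|^2\le\mathbb E\|P(I)\|^2. \tag{4}$$

*Proof.* We use induction on $N$, for matrices of all orders. The case $N=0$ is trivial. Put $w=p/4$. For $J\subset[N-1]$ let

$$P_1=P(J\cup\{N\}),\quad P_0=pP_1+(1-p)P(J),\quad X=P_0^{1/2},\quad Y=P_1^{1/2},\quad \Delta=Y-X .$$

Since $P_1-P_0=X\Delta+\Delta Y$ and $\operatorname{tr}(\Delta X\Delta Y)\ge0$, we have

$$\|X\Delta\|^2+\|\Delta Y\|^2\le\|P_1-P_0\|^2 .$$

From $\Delta^2=\Delta Y-\Delta X$ we also get $\|\Delta^2\|^2\le2\|P_1-P_0\|^2$. The matrix

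$$P'(J)=\begin{pmatrix}X^2&\sqrt w\,X\Delta\\ \sqrt w\,\Delta X& w\Delta^2\end{pmatrix}$$

is positive semidefinite. As $2w+2w^2\le p$,

$$\|P'(J)\|^2\le\|P_0\|^2+p\|P_1-P_0\|^2\le p\|P_1\|^2+(1-p)\|P(J)\|^2 .$$

Apply the induction hypothesis to $P'$, obtaining $G'$. Each $G'_{S,T}$ consists of four blocks, indexed by $a,b\in\{0,1\}$. Multiply block $(a,b)$ by $w^{-(a+b)/2}$, adjoin $N$ to $S$ if $a=1$, and adjoin $N$ to $T$ if $b=1$. This defines a positive semidefinite $G$ that satisfies the inequality in (4). The identity in (4) follows from $X^2=P_0$ for sets not containing $N$, and from $(X+\Delta)^2=P_1$ for the others. □

THEOREM 1.1. *Let $(C_s)$ be a finite nonempty family of subsets of $[N]$, each with at most $k$ elements, and let $\mathcal G$ be another family of subsets. Let $1\le d\le k$ be an integer and let $\Lambda\ge1$. Put*

$$\beta=\Pr(I\notin\mathcal G),\qquad \kappa=\Pr(|C_s\cap C_{s'}|>d),$$

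*where $s,s'$ are independent and uniform. If the matrix $(\Lambda|C_s\setminus I|-1)_{I\in\mathcal G,\,s}$ has a factorization of order $r$, then*

$$1\le k\Lambda\left(\frac{4ek}{pd}\right)^{d}\left(\sqrt\beta+9r\sqrt\kappa\right). \tag{5}$$

*Proof.* Write the entries as $\operatorname{tr}(P(I)B_s)$, and set $P(I)=0$ for $I\notin\mathcal G$. After restricting to the range of $\mathbb E_sB_s$ and changing the basis, we may assume that $\mathbb E_sB_s$ is the identity. Then

$$\mathbb E_s\operatorname{tr}B_s\le r,\qquad \|P(I)\|\le\operatorname{tr}P(I)\le k\Lambda .$$

Each $C_s$ has at most $D=(ek/d)^d$ subsets with at most $d$ elements. For a function $\varphi(I)$ define

$$\tilde\varphi(J)=\mathbb E\Big[\varphi(I)\prod_{j\in J}\frac{1_I(j)-p}{p}\Big],\qquad \mathcal L_s\varphi=\sum_{J\subset C_s,\ |J|\le d}\tilde\varphi(J).$$

Then $\varphi[J]=\sum_{J'\subset J}\tilde\varphi(J')$. For scalar $\varphi$, the Cauchy–Schwarz inequality gives $|\mathcal L_s\varphi|\le Dp^{-d/2}(\mathbb E\varphi^2)^{1/2}$.

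The function $\varphi_s(I)=\Lambda|C_s\setminus I|-1$ is affine in $1_I$, so $\mathcal L_s\varphi_s=\varphi_s[C_s]=-1$. It differs from $\operatorname{tr}(P(I)B_s)$ only outside $\mathcal G$, and there by at most $k\Lambda$. Hence, for every $s$,

$$\operatorname{tr}\big((\mathcal L_sP)B_s\big)\le-1+k\Lambda Dp^{-d/2}\sqrt\beta. \tag{6}$$

Now take $G$ from Lemma 1.1. Möbius inversion gives $\tilde P(J)=\sum_{S\cup T=J}G_{S,T}$. Therefore

$$\mathcal L_sP=\sum_{\substack{S,T\subset C_s\\|S|,|T|\le d}}G_{S,T}-E_s,\qquad E_s=\sum_{(S,T)\in\mathcal P_s}G_{S,T},$$

where $\mathcal P_s$ consists of the pairs $S,T\subset C_s$ with $|S|,|T|\le d<|S\cup T|$. The first sum is positive semidefinite.

The families $\mathcal P_s$ and $\mathcal P_{s'}$ are disjoint unless $|C_s\cap C_{s'}|>d$. Thus

$$\sum_{S,T}\Pr\nolimits_s\big((S,T)\in\mathcal P_s\big)^2=\mathbb E|\mathcal P_s\cap\mathcal P_{s'}|\le D^2\kappa .$$

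The triangle inequality, the Cauchy–Schwarz inequality and (4) give

$$\mathbb E_s\|E_s\|\le D\sqrt\kappa\,(4/p)^dk\Lambda .$$

By Markov's inequality there is an $s$ for which $\|E_s\|$ is at most three times this bound and $\operatorname{tr}B_s\le3r$. For this $s$ the left side of (6) is at least $-9rD\sqrt\kappa\,(4/p)^dk\Lambda$. This proves (5). □

REMARK 1.1. The functional $\mathcal L_s$ is a truncated planted distribution, an idea from pseudo-calibration [2]. Positivity of low-degree tests also underlies [9, 11, 17]. Playing sets with small intersections against a random subset is familiar from monotone circuit complexity [1].

## 2. Normal Projections of Sign Matrices

Let $K=(K(v,u))$ be a real matrix, and give its row and column sets the uniform probability measures. Inner products $\langle\cdot,\cdot\rangle$, $L^2$ norms $\|\cdot\|_2$ and the operator norm $\|K\|_{\rm op}$ refer to these measures. We also use the Euclidean norm $|x|$ and the unnormalized norm

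$$\|K\|_\square=\max\{x^{\mathsf T}Ky\mid \|x\|_\infty,\|y\|_\infty\le1\}.$$

Grothendieck's theorem, in its factorization form [14], provides probability vectors $\pi,\pi'$ such that

$$|x^{\mathsf T}Ky|\le2\|K\|_\square\Big(\sum\pi_vx_v^2\Big)^{1/2}\Big(\sum\pi'_uy_u^2\Big)^{1/2}\quad\text{for all }x,y. \tag{7}$$

The next estimate is a version of one by Rudelson and Vershynin [16].

LEMMA 2.1. *Draw at most $b$ rows $v_i$ and at most $b$ columns $u_j$, independently and uniformly. Then*

$$\mathbb E\|(K(v_i,u_j))\|_\square\le b^2\|K\|_{\rm op}+4b^{3/2}\|K\|_2 .$$

*Proof.* Let $\varepsilon_i$ be independent random signs. For any bounded class of functions $\varphi$, symmetrization and contraction [10] give

$$\mathbb E\sup_\varphi\sum_i|\varphi(v_i)|\le b\sup_\varphi\mathbb E_v|\varphi(v)|+2\,\mathbb E\sup_\varphi\sum_i\varepsilon_i\varphi(v_i).$$

Apply this to $\varphi=\sum_jy_jK(\cdot,u_j)$ with $\|y\|_\infty\le1$. The last term has mean at most $2b^{3/2}\|K\|_2$. Moreover,

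$$\sup_\varphi\mathbb E_v|\varphi(v)|=\sup_{|\chi|\le1}\sum_j|\mathbb E_v\chi(v)K(v,u_j)| .$$

The same inequality, applied to the columns, bounds the mean of this quantity by $b\|K\|_{\rm op}+2\sqrt b\,\|K\|_2$. □

For the rest of the section $A=(a(v,u))$ has entries $\pm1$, its rows are $a_v$, and $\rho=\|A\|_{\rm op}$. The squares of the singular values of this operator sum to 1. Thus $A$ has at least $\rho^{-2}$ rows and at least $\rho^{-2}$ columns.

DEFINITION 2.1. A list of rows $v_1,\dots,v_M$ is *$(\eta,k)$-normal* if

$$\Big|\mathbb E_u\exp\Big(\frac{\mathrm i}{\sqrt k}\sum_lx_la(v_l,u)\Big)-\exp\Big(-\frac{|x|^2}{2k}\Big)\Big|\le\eta\qquad\text{whenever }\|x\|_\infty\le1/\eta .$$

Every sublist of a normal list is normal.

THEOREM 2.1. *Fix $\eta\in(0,1)$ and a positive integer $R$. As $k\to\infty$ and $k\rho^2\to0$, a list of $M=Rk$ independent uniform rows is $(\eta,k)$-normal with probability tending to 1, uniformly in $A$.*

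*Proof.* Put $Z_x=M^{-1/2}\sum_lx_la_{v_l}$ and $b=\sqrt R/\eta$. We must compare $\mathbb E_ue^{\mathrm iZ_x}$ with $e^{-|x|^2/2M}$ for $\|x\|_\infty\le b$. Fix a small $\delta>0$. We first establish two events of probability tending to 1.

The matrix $K(v,v')=\langle a_v,a_{v'}\rangle$ has $\|K\|_{\rm op}=\rho^2$ and $\|K\|_2\le\rho$. A sum over $l\ne l'$ is four times the average, over $J\subset[M]$, of the corresponding sum over $l\in J$, $l'\notin J$. Lemma 2.1 therefore gives

$$\mathbb E\max_{\|y\|_\infty\le1}\Big|\sum_{l\ne l'}y_ly_{l'}K(v_l,v_{l'})\Big|\le4M^2\rho^2+16M^{3/2}\rho=o(M).$$

So, with probability tending to 1,

$$\|Z_y\|_2^2\le|\operatorname{supp}y|/M+\delta\qquad\text{whenever }\|y\|_\infty\le1. \tag{8}$$

Next let $\mathcal N=(\delta\mathbb Z\cap[-b,b])^M$. For $x\in\mathcal N$ and $J\subset[M]$ put $\varphi_{J,x}=\exp(\mathrm iZ_{x|J})$, where $x|J$ agrees with $x$ on $J$ and vanishes elsewhere. Call $l\notin J$ *large* if $|\langle a_{v_l},\varphi_{J,x}\rangle|>\delta/\sqrt M$. Given the rows indexed by $J$, these events are independent, and each has probability at most $M\rho^2/\delta^2$. The probability that some pair $(J,x)$ has more than $\delta M$ large indices is at most

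$$4^M(2b/\delta+1)^M(M\rho^2/\delta^2)^{\delta M}=o(1).$$

Assume that (8) holds and that no such pair exists. Apply (8) to signs supported on the large indices, separately for the real and imaginary parts. For all $J$ and $x\in\mathcal N$ we obtain

$$\sum_{l\notin J}|\langle a_{v_l},\varphi_{J,x}\rangle|\le\delta\sqrt M+2\sqrt{2\delta M}\le4\sqrt{\delta M}. \tag{9}$$

Fix $x\in\mathcal N$. Since the entries are $\pm1$, for $l\notin J$ we have

$$\mathbb E_u\varphi_{J\cup\{l\},x}=\cos\frac{x_l}{\sqrt M}\;\mathbb E_u\varphi_{J,x}+\mathrm i\sin\frac{x_l}{\sqrt M}\;\mathbb E_u\big[a_{v_l}\varphi_{J,x}\big].$$

Start with $J=\emptyset$ and add indices in random order until $\lceil\delta^{1/4}M\rceil$ indices remain. By (9), at each step the last term has expected modulus at most $4b\delta^{1/4}/M$. Hence some order produces a final set $J$ with

$$\Big|\mathbb E_u\varphi_{J,x}-\prod_{l\in J}\cos\frac{x_l}{\sqrt M}\Big|\le4b\delta^{1/4}.$$

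By (8), restoring the omitted coordinates changes the expectation by $O(b\delta^{1/8})$. The product differs from $e^{-|x|^2/2M}$ by $O(b^2\delta^{1/4})+o(1)$. Finally, rounding an arbitrary $x$ to $\mathcal N$ changes both quantities by $O(b\delta)$, again by (8). A sufficiently small $\delta$ completes the proof. □

REMARK 2.1. We will use normality as follows. Take an $(\eta,k)$-normal list of at most $Rk$ rows and up to three coefficient vectors $x^\nu$ with entries in $[-1,1]$. As $\eta\to0$, the joint law of the sums $k^{-1/2}\sum_lx^\nu_la(v_l,u)$ approaches the centered normal law with covariances $x^\nu\cdot x^{\nu'}/k$.

For a fixed bounded continuous test function, this convergence is uniform over all lists and vectors. Indeed, from any sequence one can extract a subsequence with convergent covariances and apply Lévy's continuity theorem. The test function may also jump at a fixed value of a coordinate of variance 1.

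Normality of *most* projections is classical [5]. Here we need it for all bounded coefficient vectors.

## 3. The Size of Convex Envelopes of Sign Functions

THEOREM 3.1. *There are absolute constants $c>0$ and $t_0$ with the following property. Let $f$ be a sign function of either kind with $t=t(f)\ge t_0$. Then every convex function $\psi$ on the unit cube with*

$$\operatorname{conv}f-ct^3\le\psi\le f$$

*has size at least $\exp(ct^2)$.*

The proof selects $k\approx t^2$ variables as inputs and $N$ further variables as threshold units. Each input pattern strongly activates many units, and different patterns activate nearly disjoint sets. Yet a random subset of the units contains no strongly activated set, which allows us to apply Theorem 1.1. For functions of the first kind the units also interact with one another. We select them with a small bias that keeps this interaction harmless.

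*Proof.* **Step 1. Reduction to a matrix of small operator norm.** Use the coordinates $\xi=2x-1$. Any $\xi$ is the average, over $\tau\in[0,1]$, of the points with coordinates $\operatorname{sign}(\xi_i)1_{\{|\xi_i|>\tau\}}$. The value of $g^s$ at $\xi$ is the average of its values at these points, while $g$ is concave. So the supremum (2) is attained at the center of a face, as observed in [12].

Envelopes commute with restriction to a face, and affine terms affect neither gaps nor sizes. We may therefore assume that $t$ is attained at the center of the cube.

Denote the coefficients of $f$ by $-a(i,j)$. Up to an affine function, $f=-q(\xi)/4$, where $q$ is the homogeneous form with coefficients $a(i,j)$. Since $q$ is even, the gap at the center is $\omega/4$, where $\omega=\max q-\min q$.

For the second kind, $\omega=2\|A\|_\square$ and so $\|A\|_\square=mn/t$. For the first kind, put $m=n$ and make $A$ symmetric with unit diagonal. Then $t=n(n-1)/\omega$ and $\omega\ge\binom n2^{1/2}\ge n/2$. Polarization gives

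$$\|A\|_\square\le2\omega+n\le4n^2/t .$$

Apply (7) and keep the rows with $\pi_v\le4/m$ and the columns with $\pi'_u\le4/n$. For the first kind, keep the indices that satisfy both conditions. At least half of the rows and half of the columns remain. The resulting matrix, still called $A$, has

$$\rho=\|A\|_{\rm op}\le64/t .$$

**Step 2. Selection of variables.** We choose absolute constants $\theta,B,R,T,\eta,c_1,t_0$, in this order. The first is large enough for all the numerical inequalities below. Put

$$k=\lfloor c_1t^2\rfloor,\quad N=\lfloor e^{0.51\theta^2}k\rfloor,\quad p=e^{-0.12\theta^2},\quad d=\lceil k/\theta^4\rceil,\quad \lambda=100\theta .$$

The symbol $o(1)$ refers to $k\to\infty$ and $k\rho^2\to0$. Such a term is made small by taking $c_1$ small and then $t_0$ large. Write $[z]_b$ for the point of $[-b,b]$ nearest to $z$.

Draw $2k$ independent uniform rows $v_1,\dots,v_{2k}$, and let $X$ consist of the first $k$ distinct ones. They exist with probability $1-o(1)$. Next draw columns $u_1,\dots,u_N$. For the second kind they are independent and uniform. For the first kind, draw $u_j$ with probability proportional to

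$$\exp\Big(-\frac\lambda2\Big[k^{-1/2}\sum_{l<j}a(u_l,u)\Big]_B\Big). \tag{10}$$

For $s\in\{\pm1\}^X$ and $S\subset[N]$ put

$$Z_j(s)=k^{-1/2}\sum_{v\in X}s_va(v,u_j),\qquad H_j(S)=k^{-1/2}\sum_{l\in S,\ l<j}a(u_l,u_j).$$

For the second kind set $H_j(S)=0$ instead.

To choose $B$, let $(H,H')$ be centered normal with

$$\operatorname{Var}H'=\operatorname{Cov}(H,H')=\sigma\le\operatorname{Var}H\le e^{0.51\theta^2}.$$

Under the normalized weight $e^{-\lambda H/2}$, the means of $e^{\lambda H'}$ and $e^{-\lambda H'}$ are $1$ and $e^{\lambda^2\sigma}$. Choose $B$ so large that, for all these covariances, replacing $H$ by $[H]_B$ in the weight at most doubles both means.

The law (10) can be produced by rejection sampling from further independent uniform indices $v_{2k+1},v_{2k+2},\dots$. Each is accepted with probability at least $e^{-\lambda B}$. Choose an integer $R\ge e^{0.51\theta^2}$ such that $M=Rk$ draws in total suffice with probability at least $0.95$.

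**Step 3. Removal of exceptional columns.** For the second kind let $\Xi=(a(v_l,u_j))$. For the first kind let $\Xi$ be the strictly upper triangular part of $(a(v_l,v_{l'}))_{l,l'\le M}$.

The triangle splits into at most $M/b$ rectangles with sides at most $b$, for each $b=1,2,4,\dots$ below $M$. The rows and columns of each rectangle are independent. We may assume $M\rho^2\le1$, so in both cases Lemma 2.1 gives $\mathbb E\|\Xi\|_\square\le20M^{3/2}$. For the first kind the same argument applies to the first $2k$ indices alone.

The expected number of coincidences among the draws is $O(M^2\rho^2)=o(k)$. Thus, with probability at least $0.85-o(1)$, all of the following hold:

- the sampling ends within $M$ draws;
- $\|\Xi\|_\square\le400M^{3/2}$;
- at most $k/2$ of the $u_j$ coincide with another selected variable;
- for the first kind, $|\sum_{v<v'\in X}a(v,v')s_vs_{v'}|\le1200k^{3/2}$ for all $s$.

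On this event, apply (7) to $\Xi$. Discard the columns with $\pi'>2/k$, and also the repeated variables. The remaining set $Y\subset[N]$ misses at most $k$ indices. With $T=8\cdot400^2R^3$, inequality (7) gives

$$\sum_{j\in Y}Z_j(s)^2\le Tk,\qquad \sum_{j\in Y}H_j(S)^2\le Tk$$

for all $s$ and $S$. Consequently

$$\sum_{j\in Y}(|Z_j(s)|-T)_+\le k,\qquad\sum_{j\in Y}(|H_j(S)|-T)_+\le k. \tag{11}$$

**Step 4. Probabilistic estimates.** Call step $j$ *regular* if the list consisting of $X$, followed for the first kind by $u_1,\dots,u_{j-1}$, is $(\eta,k)$-normal. Let $\mathcal R$ be the event that all steps are regular. By Theorem 2.1, the event of Step 3 and $\mathcal R$ hold together with probability at least $0.85-o(1)$.

Put $\zeta(z)=\min\{(z-0.9\theta)_+,T\}$. If $\eta$ is small enough, the following bounds hold at every regular step, conditionally on $X$ and the earlier columns:

$$\begin{aligned}
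&\text{(a)}&&\Pr(Z_j(s)\ge\theta)\ge e^{-0.505\theta^2};\\
&\text{(b)}&&\Pr(Z_j(s)\ge\theta,\ Z_j(s')\ge\theta)\le e^{-0.9\theta^2}\quad\text{if }s\cdot s'\le k/10;\\
&\text{(c)}&&\mathbb E\,e^{\zeta(Z_j(s))}\le1+e^{-0.4\theta^2};\\
&\text{(d)}&&\mathbb E\,e^{\lambda[H_j(S)]_T}\le4,\qquad \mathbb E\,e^{-\lambda[H_j(S)]_T}\le4e^{\lambda^2|S|/k}.
\end{aligned}$$

By Remark 2.1 it suffices to check these, with room to spare, for normal variables. The sum in (10) and the sums $Z_j$ use disjoint positions of the list. In the normal model they are therefore independent, and the weight does not affect (a)–(c).

Now (a) is the usual tail estimate. In (b) the sum of the two variables has variance at most $2.2$, which gives the bound $e^{-\theta^2/1.1}$. For (c) use $e^{\zeta(z)}\le1+e^{0.9\theta(z-0.9\theta)}$, whose normal mean is $1+e^{-0.405\theta^2}$. For (d) use $e^{\pm\lambda[z]_T}\le1+e^{\pm\lambda z}$ and the choice of $B$.

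Regularity of a step is determined before the step is taken. Hence conditional upper bounds for nonnegative factors can be multiplied to bound an expectation over $\mathcal R$. We deduce four properties. In each case, the probability that $\mathcal R$ holds and the property fails is $o(1)$.

*(i) For every $s$, the set $D_s=\{j\mid Z_j(s)\ge\theta\}$ has at least $2k$ elements.*

Indeed, $Ne^{-0.505\theta^2}\ge10k$, so (a) gives $\mathbb E[1_{\mathcal R}e^{-|D_s|}]\le e^{-6k}$. The failure probability is at most $2^ke^{-4k}$.

*(ii) The fraction of pairs $(s,s')$ with $|D_s\cap D_{s'}|>d$ is at most $e^{-0.36\theta^2d}$.*

The fraction of pairs with $s\cdot s'>k/10$ is at most $e^{-k/200}$. By (b), the expectation over $\mathcal R$ of the fraction in question is at most

$$e^{-k/200}+\binom Nd e^{-0.9\theta^2d}\le e^{-k/200}+\big(e\theta^4e^{-0.39\theta^2}\big)^d\le e^{-0.38\theta^2d}.$$

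Markov's inequality gives the claim.

*(iii) Let $\mathcal G$ consist of the sets $I\subset[N]$ such that $\sum_{j\in I}\zeta(Z_j(s))\le3k$ for all $s$. A random set of density $p$ lies outside $\mathcal G$ with probability at most $e^{-k}$.*

By (c), the expectation over $\mathcal R$ of this probability is at most

$$2^ke^{-3k}\big(1+pe^{-0.4\theta^2}\big)^N\le e^{-1.3k}.$$

Markov's inequality applies again.

*(iv) For all $S\subset[N]$,*

$$-k-\frac{\theta|S|}{100}-\frac{100\theta|S|^2}{k}\le\sum_{j\in S}[H_j(S)]_T\le k+\frac{\theta|S|}{100}.$$

By (d), the expectation over $\mathcal R$ of

$$\sum_S\Big(\frac k{4N}\Big)^{|S|}\exp\Big(\lambda\sum_{j\in S}[H_j(S)]_T\Big)$$

is at most $(1+k/N)^N\le e^k$. So every term is at most $e^{2k}$, except with probability $e^{-k}$. Since $\ln(4N/k)\le\theta^2$, this gives the upper bound. For the lower bound, replace $\lambda$ by $-\lambda$ and multiply the term of $S$ by $e^{-\lambda^2|S|^2/k}$.

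Fix an outcome for which the event of Step 3 and properties (i)–(iv) all hold.

**Step 5. Application of Theorem 1.1.** Restrict $f$ to the face on which all variables other than those in $X$ and the $u_j$, $j\in Y$, vanish. Use the coordinates $s_v=2x_v-1$ for $v\in X$, and write $y_j$ for the variable $u_j$. A vertex of this face is a pair $(s,S)$, where $y=1_S$ and $S\subset Y$.

For a suitable affine function $\ell$, the function $\Phi=\ell-2f/\sqrt k$ has the vertex values

$$\Phi(s,S)=\sum_{j\in S}\big(Z_j(s)-0.92\theta\big)+Q(s,S).$$

Here $Q=0$ for the second kind. For the first kind,

$$Q(s,S)=\frac1{2\sqrt k}\sum_{v<v'\in X}a(v,v')s_vs_{v'}+2\sum_{j\in S}H_j(S).$$

By Step 3, (11) and (iv), in both cases

$$-604k-0.02\theta|S|-200\theta|S|^2/k\le Q(s,S)\le604k+0.02\theta|S|. \tag{12}$$

If $I\in\mathcal G$ and $S\subset I\cap Y$, then (11) and (12) give

$$\Phi(s,S)\le\sum_{j\in S}(Z_j(s)-0.9\theta)_++604k\le608k .$$

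Put $\Lambda=\max\{1,\max\Phi\}=O(k^{3/2})$. For every $I\in\mathcal G$ it follows that

$$\operatorname{cav}\Phi\le608k+\Lambda\sum_{j\in Y\setminus I}y_j. \tag{13}$$

Indeed, the right side is affine and dominates the multilinear function $\Phi$ at all vertices.

On the other hand, by (i) we can choose for each $s$ a set $C_s\subset D_s\cap Y$ with $h=\lfloor k/20000\rfloor$ elements. By (12),

$$\Phi(s,C_s)\ge0.05\theta h-604k\ge610k. \tag{14}$$

Let $\psi$ have size $r$, and take $c$ so small that $ct^3\le k^{3/2}/2$. On our face the function $\Psi=\ell-2\psi/\sqrt k$ satisfies $\Phi\le\Psi\le\operatorname{cav}\Phi+k$. Its hypograph $\{(s,y,z)\mid z\le\Psi(s,y)\}$ has size at most $r$. By (13), the affine functions

$$609k+\Lambda\sum_{j\in Y\setminus I}y_j-z,\qquad I\in\mathcal G,$$

are nonnegative on the hypograph. By (14), the hypograph contains the points $(s,1_{C_s},609k+1)$. The values of these functions at these points are $\Lambda|C_s\setminus I|-1$.

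We can now apply (F) and Theorem 1.1. We have $(4ek/(pd))^d\le e^{0.13\theta^2d}$, so (ii) and (iii) give

$$1\le k\Lambda\,e^{0.13\theta^2d}\Big(e^{-k/2}+9(r+1)e^{-0.18\theta^2d}\Big).$$

The contribution of the first term tends to zero. Thus $r\ge\exp(0.04k/\theta^2)$ for large $k$. As $k=\lfloor c_1t^2\rfloor$, the theorem follows after decreasing $c$. □

COROLLARY 3.1. *There is an absolute constant $C$ such that, if the convex envelope of a sign function has size $r\ge1$, then*

$$g^s(x)\le C\sqrt{\ln(2r)}\;g(x)$$

*at every point of the cube.*

*Proof.* Step 1 shows that $g^s\le t(f)g$ everywhere. If $t(f)\ge t_0$, apply Theorem 3.1 to $\psi=\operatorname{conv}f$. Otherwise it suffices to take $C$ large. □

The vertex description has size at most $2^n+1$ for a function of $n$ variables. For sign functions, Corollary 3.1 therefore strengthens the $O(\sqrt n)$ bound of [3], replacing the dimension by the logarithm of the size of the envelope.

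COROLLARY 3.2. *There is a constant $c'>0$ such that the following holds for large $n$. For all but an exponentially small fraction of the sign functions of the first kind, every convex underestimator within $c'n^{3/2}$ of $\operatorname{conv}f$ has size at least $2^{c'n}$. The same holds for $f(x,y)=x^{\mathsf T}Ay$ whenever $A$ is a Hadamard matrix of order $n$. For all these functions a single affine underestimator is within $n^{3/2}/2$ of $\operatorname{conv}f$.*

*Proof.* For random signs, Hoeffding's inequality and a union bound give $\omega\le2n^{3/2}$, except with probability $2(2/e)^n$. For a Hadamard matrix, $\omega=2\|A\|_\square\le2n^{3/2}$. In both cases the ratio at the center is $\Omega(\sqrt n)$, so Theorem 3.1 applies. Replacing $-q/4$ by its minimum in Step 1 gives an affine underestimator with error at most $\omega/4$. □

REMARK 3.1. For these functions $t=\Theta(\sqrt n)$. Hence neither the exponent $t^2$ nor the error $t^3$ in Theorem 3.1 can be improved in order. No formulation of subexponential size reduces the worst-case error below a fixed fraction of that of one affine function. The constants given by the proof are extremely small.

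REMARK 3.2. The bound does not depend on coincidences among the coefficients. Suppose $|\tilde f-f-\ell|\le ct^3/4$ for an affine function $\ell$, where $f$ is as in Theorem 3.1. A shift shows that every convex underestimator within $ct^3/2$ of $\operatorname{conv}\tilde f$ has size at least $\exp(ct^2)$.

REMARK 3.3. Subdividing the cube in advance does not avoid the bound. Suppose $\psi$ satisfies the inequalities of Theorem 3.1 and its epigraph is a union of $b$ sets of size at most $r$, so that $\psi$ need not be convex. Applying (F) to each set and taking direct sums gives a factorization of order $b(r+1)$. The same proof yields $b(r+1)\ge\exp(ct^2)$.

REMARK 3.4. The proof uses the fact that all coefficients in (1) have modulus 1. We do not know whether Corollary 3.1 holds for arbitrary real coefficients, including sparse ones.
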